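# A Pairing Proof of the Unbiased Risk Estimator for Multi-Labeled Complementary Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *multi-labeled complementary label learning* (MLCLL), a training instance reveals one irrelevant label and none of its relevant ones. The main theorem of Gao, Xu and Zhang (IJCAI 2023, Theorem 2) expresses the fully supervised risk as the expectation of an explicit loss on such data. Its proof expands the loss over labels and counts three families of label sets. In this paper, we prove the same theorem, under the same hypothesis, from one identity: a label set and its complement among the candidate labels always have the same total loss. We also revisit the accompanying estimation error bound. We show that its confidence term is too small as published, and give a short proof of a corrected bound whose confidence constant is optimal.

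## 1 Introduction

*Multi-label learning* (MLL) predicts a set of relevant labels for each instance. Since complete label sets are costly to annotate, Gao *et al.* [2023a] studied MLCLL, where the annotator names a single irrelevant label $\bar y$. In their model, the relevant set is a uniformly random nonempty subset of the remaining *candidate labels* $S$. Their main result is an unbiased risk estimator, obtained by averaging the supervised loss over these exponentially many subsets in closed form.

This average can be found without counting how often any label occurs. For example, take four labels and $\bar y=4$. The possible relevant sets are $S=\{1,2,3\}$ and the three pairs

$$\{1\}\leftrightarrow\{2,3\},\qquad \{2\}\leftrightarrow\{1,3\},\qquad \{3\}\leftrightarrow\{1,2\}.$$

Within a pair, each candidate is relevant once and irrelevant once. If $L(Y)$ is the loss against the label set $Y$, each pair therefore costs $L(S)+L(\emptyset)$. The average loss is $\frac47L(S)+\frac37L(\emptyset)$, which is exactly the loss of Gao *et al.* The general case is no harder. This paper makes two contributions:

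- A proof of the unbiased risk estimator [Gao *et al.*, 2023a, Theorem 2] at full strength, using this pairing and no lemma or cited result.
- A correction of the estimation error bound [Gao *et al.*, 2023a, Theorem 3]. The published bound is false, so we give a counterexample, prove a corrected bound, and recover the published one under additional conditions.

Section 2 discusses earlier work. Section 3 presents the estimator and the corrected bound, Section 4 examines the published constants, and Section 5 concludes. The appendices contain the proofs.

## 2 Related Work

Complementary labels were introduced for multi-class problems by Ishida *et al.* [2017], and Ishida *et al.* [2019] obtained an unbiased estimator for arbitrary losses. For MLL, besides the uniform model of Gao *et al.* [2023a], there are approaches based on transition matrices [Gao *et al.*, 2023b], multiple complementary labels [Gao *et al.*, 2025], ranking losses [Zhu *et al.*, 2025] and label-wise queries [Wang *et al.*, 2026].

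The only written proof of the present estimator that we know is in Appendix B of Gao *et al.* [2023a]; we have not examined the proofs in the two 2025 papers. That proof first rewrites the risk as an average over label sets. It then expands the loss into three sums over labels, exchanges each with the sum over sets, and counts the sets in each. The calculation can also be phrased through two general principles: one may average a loss over the posterior of the true label [Chiang and Sugiyama, 2023], and a decomposable loss depends only on label marginals [Dembczyński *et al.*, 2012]. The same counts then appear as the marginals. We keep the first step and replace the expansion, exchange and counts by one identity.

Pairing terms with a constant total is the classical device attributed to Gauss. Its closest relative in this literature is Lemma 1 of Feng *et al.* [2020], which says that a uniform nonempty proper label set contains a given label with probability $1/2$. Our error bound follows the textbook Rademacher argument [Bartlett and Mendelson, 2002; Shalev-Shwartz and Ben-David, 2014]. It uses scalar contraction [Ledoux and Talagrand, 1991] where Gao *et al.* [2023a] use the vector contraction inequality of Maurer [2016]. None of these tools is new.

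## 3 The Proposed Approach

We fix notation (Sec. 3.1), recall the data model (Sec. 3.2), and state the estimator and its error bound (Sec. 3.3).

### 3.1 Preliminaries

The instances lie in $\mathcal X\subset\mathbb R^d$, and the labels are $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$. An instance and its nonempty relevant set follow $p(\boldsymbol x,Y)$. A classifier $\boldsymbol f:\mathcal X\to[0,1]^K$ has risk $R(\boldsymbol f)=\mathbb E_{p(\boldsymbol x,Y)}[\mathcal L(\boldsymbol f(\boldsymbol x),Y)]$, where

$$\mathcal L(\boldsymbol f(\boldsymbol x),Y)=\sum_{j\in Y}\ell_j(\boldsymbol x)+\sum_{j\notin Y}\bar\ell_j(\boldsymbol x).\tag{1}$$

Here $\ell_j(\boldsymbol x)$ and $\bar\ell_j(\boldsymbol x)$ are arbitrary nonnegative functions of the prediction $f_j(\boldsymbol x)$. The *binary cross-entropy* (BCE) loss uses $-\log f_j$ and $-\log(1-f_j)$. The *mean absolute error* (MAE) loss uses $1-f_j$ and $f_j$. Eq. (1) makes sense for $Y=\emptyset$, although that set has probability zero.

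The learner observes $n$ independent pairs $(\boldsymbol x_i,\bar y_i)$ drawn from $\bar p(\boldsymbol x,\bar y)$. All functions and suprema are assumed measurable. We write

$$N=2^{K-1}-1,\qquad a=\frac{2^{K-2}}{N},\qquad\text{so that}\qquad 1-a=\frac{2^{K-2}-1}{N}.$$

### 3.2 Recovering the Distribution

Gao *et al.* [2023a] make two assumptions.

**Assumption 1.** $p(Y\mid\boldsymbol x,\bar y)=p(Y\mid\bar y)$.

**Assumption 2.** *$p(Y\mid\bar y)$ is uniform on the $N$ nonempty subsets of $\mathcal Y\setminus\{\bar y\}$.*

Summing $\bar p(\boldsymbol x,\bar y)\,p(Y\mid\boldsymbol x,\bar y)$ over $\bar y$ gives

$$p(\boldsymbol x,Y)=\frac1N\sum_{\bar y\notin Y}\bar p(\boldsymbol x,\bar y)\qquad(Y\ne\emptyset).\tag{2}$$

As in the original theorem, only Eq. (2) is assumed below.

### 3.3 Unbiased Risk Estimator

**Theorem 1** (Theorem 2 of [Gao *et al.*, 2023a])**.** *If Eq. (2) holds, then every classifier satisfies $R(\boldsymbol f)=\mathbb E_{\bar p(\boldsymbol x,\bar y)}[\bar{\mathcal L}(\boldsymbol f(\boldsymbol x),\bar y)]$, where*

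$$\bar{\mathcal L}(\boldsymbol f(\boldsymbol x),\bar y)=a\sum_{j\ne\bar y}\ell_j(\boldsymbol x)+(1-a)\sum_{j\ne\bar y}\bar\ell_j(\boldsymbol x)+\bar\ell_{\bar y}(\boldsymbol x).\tag{3}$$

Appendix A gives the proof. No loss is subtracted in it, so infinite losses and risks are allowed. It also applies unchanged to real losses of either sign whenever $R(\boldsymbol f)$ exists.

The proof shows that the estimator is a mixture of two ordinary supervised losses, one declaring every candidate relevant and the other declaring none:

$$\bar{\mathcal L}(\boldsymbol f(\boldsymbol x),\bar y)=a\,\mathcal L(\boldsymbol f(\boldsymbol x),\mathcal Y\setminus\{\bar y\})+(1-a)\,\mathcal L(\boldsymbol f(\boldsymbol x),\emptyset).$$

For BCE, the first of these is precisely the *gradient-descent-friendly* loss that Gao *et al.* [2023a] obtain by modifying gradients.

**Estimation Error Bound.** Let $\boldsymbol f_n$ minimize $\bar R_n(\boldsymbol f)=\frac1n\sum_i\bar{\mathcal L}(\boldsymbol f(\boldsymbol x_i),\bar y_i)$ over a class $\mathcal F$, and let $\boldsymbol f^*$ minimize $R$ over $\mathcal F$. The class $\mathcal G_j=\{f_j:\boldsymbol f\in\mathcal F\}$ has Rademacher complexity

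$$\mathfrak R_n(\mathcal G_j)=\mathbb E\sup_{g\in\mathcal G_j}\frac1n\sum_{i=1}^n\sigma_i g(\boldsymbol x_i),$$

where the $\sigma_i$ are independent uniform signs. The definition displayed by Gao *et al.* omits the factor $\sigma_i$. We read this as a misprint, since their bound would otherwise not tend to zero.

Let $M$ be the supremum of $\bar{\mathcal L}(\boldsymbol f(\boldsymbol x),\bar y)$ over $\boldsymbol x$, $\bar y$ and $\boldsymbol f\in\mathcal F$. Let $\Delta\le M$ be this supremum minus the corresponding infimum.

**Theorem 2.** *Assume Eq. (2). Suppose all predictions of $\mathcal F$ lie in a closed interval on which each $\ell_j$ is $\beta^+$-Lipschitz and each $\bar\ell_j$ is $\beta^-$-Lipschitz in the prediction. Put $\rho=\max\{a\beta^++(1-a)\beta^-,\ \beta^-\}$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\boldsymbol f_n)-R(\boldsymbol f^*)\le2\Delta\sqrt{\frac{\log(1/\delta)}{2n}}+2\rho\sum_{j=1}^K\mathfrak R_n(\mathcal G_j).\tag{4}$$

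Appendix B gives the proof. Theorem 2 confirms the conclusion drawn by Gao *et al.*: the excess risk tends to zero in probability whenever the complexities tend to zero.

## 4 The Constants in the Published Bound

Under the same hypotheses, Theorem 3 of Gao *et al.* [2023a] asserts that, with probability at least $1-\delta$,

$$R(\boldsymbol f_n)-R(\boldsymbol f^*)\le M\sqrt{\frac{\log(2/\delta)}{2n}}+4\sqrt2\,C\sum_{j=1}^K\mathfrak R_n(\mathcal G_j),\tag{5}$$

where

$$C=(K-1)a\,\beta^++\frac{(K-1)2^{K-2}-K}{N}\,\beta^-.$$

The constant $C$ grows linearly in $K$, whereas $\rho\le\max\{\beta^+,\beta^-\}$. Eq. (4) thus saves a factor of order $K$ in the complexity term.

The confidence term of Eq. (5) rests on the claim that replacing one example changes the uniform deviation by at most $M/(2n)$. This is justified when $\Delta\le M/2$, and in that case we recover the published bound.

**Corollary 1.** *In Theorem 2, suppose $\Delta\le M/2$. If $K=3$, suppose also that $\beta^-\le60\beta^+$. Then Eq. (5) holds with probability at least $1-\delta$.*

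Without an extra condition, Eq. (5) fails for one of the losses it was intended to cover.

**Theorem 3.** *Take $K=3$ and the MAE loss, and let $0\le c<2$ and $A\ge0$. There exist a distribution satisfying Assumptions 1 and 2, a class of two classifiers with $M=7/3$ and $\Delta=5/3$, a sample size $n$ and $\delta\in(0,1)$ such that, with probability greater than $\delta$,*

$$R(\boldsymbol f_n)-R(\boldsymbol f^*)>c\,\Delta\sqrt{\frac{\log(2/\delta)}{2n}}+A\sum_{j=1}^3\mathfrak R_n(\mathcal G_j).\tag{6}$$

Both results are proved in Appendix C. Taking $c=7/5$ and $A=4\sqrt2\,C$ refutes Eq. (5). Theorem 3 also shows that the factor $2$ multiplying $\Delta$ in Eq. (4) cannot be lowered, however large the constant in the complexity term is made.

## 5 Conclusion

The unbiased risk estimator for MLCLL follows from pairing each label set with its complement among the candidates. The pairing reduces an exponential sum to two supervised losses. The accompanying error bound needs a larger confidence term than was published. With that correction, it has a short proof and a better dependence on the number of labels.

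## References

[Bartlett and Mendelson, 2002] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Mach. Learn. Res.*, 3:463–482, 2002.

[Chiang and Sugiyama, 2023] C.-K. Chiang and M. Sugiyama. Unified risk analysis for weakly supervised learning. arXiv:2309.08216, 2023.

[Dembczyński *et al.*, 2012] K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Mach. Learn.*, 88:5–45, 2012.

[Feng *et al.*, 2020] L. Feng, J. Lv, B. Han, M. Xu, G. Niu, X. Geng, B. An, and M. Sugiyama. Provably consistent partial-label learning. In *NeurIPS*, 2020.

[Gao *et al.*, 2023a] Y. Gao, M. Xu, and M.-L. Zhang. Unbiased risk estimator to multi-labeled complementary label learning. In *IJCAI*, pages 3732–3740, 2023.

[Gao *et al.*, 2023b] Y. Gao, M. Xu, and M.-L. Zhang. Complementary to multiple labels: A correlation-aware correction approach. arXiv:2302.12987, 2023.

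[Gao *et al.*, 2025] Y. Gao, J.-Y. Zhu, M. Xu, and M.-L. Zhang. Multi-label learning with multiple complementary labels. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2025.

[Ishida *et al.*, 2017] T. Ishida, G. Niu, W. Hu, and M. Sugiyama. Learning from complementary labels. In *NeurIPS*, 2017.

[Ishida *et al.*, 2019] T. Ishida, G. Niu, A. K. Menon, and M. Sugiyama. Complementary-label learning for arbitrary losses and models. In *ICML*, 2019.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[McDiarmid, 1989] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

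[Wang *et al.*, 2026] W. Wang, T. Ma, M.-K. Xie, G. Niu, and M. Sugiyama. Rethinking consistent multi-label classification under inexact supervision. In *ICLR*, 2026.

[Zhu *et al.*, 2025] J.-Y. Zhu, Y. Gao, M. Xu, and M.-L. Zhang. ComRank: Ranking loss for multi-label complementary label learning. In *NeurIPS*, 2025.

## A The Proof of Theorem 1

*Proof.* Fix $\boldsymbol x$ and $\bar y$, and write $S=\mathcal Y\setminus\{\bar y\}$ and $L(Y)=\mathcal L(\boldsymbol f(\boldsymbol x),Y)$. For every $Y\subseteq S$,

$$L(Y)+L(S\setminus Y)=L(S)+L(\emptyset),$$

because each side contains $\ell_j+\bar\ell_j$ once for each $j\in S$, and $\bar\ell_{\bar y}$ twice. The $N$ nonempty subsets of $S$ are $S$ itself and $(N-1)/2=2^{K-2}-1$ pairs $\{Y,S\setminus Y\}$. Hence

$$\frac1N\sum_{\emptyset\ne Y\subseteq S}L(Y)=aL(S)+(1-a)L(\emptyset)=\bar{\mathcal L}(\boldsymbol f(\boldsymbol x),\bar y).$$

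By Eq. (2), the expectation of the left side under $\bar p(\boldsymbol x,\bar y)$ is $R(\boldsymbol f)$. □

## B The Proof of Theorem 2

We use three standard facts, in which $z_1,\dots,z_n$ are i.i.d.

- **Bounded differences** [McDiarmid, 1989]. If changing one argument changes $Z(z_1,\dots,z_n)$ by at most $b$, then $Z\le\mathbb EZ+b\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.
- **Symmetrization** [Shalev-Shwartz and Ben-David, 2014, Lemma 26.2]. For a uniformly bounded class of functions $h$, we have $\mathbb E\sup_h\big(\mathbb Eh-\frac1n\sum_ih(z_i)\big)\le2\,\mathbb E\sup_h\frac1n\sum_i\sigma_ih(z_i)$.
- **Scalar contraction** [*ibid.*, Lemma 26.9]. If $\phi_1,\dots,\phi_n$ are $\rho$-Lipschitz on a compact interval $I$ and $T\subseteq I^n$, then $\mathbb E\sup_{t\in T}\sum_i\sigma_i\phi_i(t_i)\le\rho\,\mathbb E\sup_{t\in T}\sum_i\sigma_it_i$.

*Proof.* Define

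$$Z=\sup_{\boldsymbol f\in\mathcal F}\big[R(\boldsymbol f)-\bar R_n(\boldsymbol f)\big]-\big[R(\boldsymbol f^*)-\bar R_n(\boldsymbol f^*)\big].$$

Since $\bar R_n(\boldsymbol f_n)\le\bar R_n(\boldsymbol f^*)$, we have $R(\boldsymbol f_n)-R(\boldsymbol f^*)\le Z$. Replacing one example changes each of the two terms of $Z$ by at most $\Delta/n$. So, with probability at least $1-\delta$,

$$Z\le\mathbb EZ+2\Delta\sqrt{\frac{\log(1/\delta)}{2n}}.$$

By Eq. (3), $\bar{\mathcal L}(\boldsymbol f(\boldsymbol x),\bar y)=\sum_j\phi_{j,\bar y}(f_j(\boldsymbol x))$, where $\phi_{j,\bar y}$ is $a\ell_j+(1-a)\bar\ell_j$ for $j\ne\bar y$ and $\bar\ell_j$ for $j=\bar y$. Each $\phi_{j,\bar y}$ is $\rho$-Lipschitz in the prediction.

Theorem 1 gives $\mathbb E\bar R_n(\boldsymbol f)=R(\boldsymbol f)$ for each fixed $\boldsymbol f$, so the second term of $Z$ has mean zero. We symmetrize the first term, take the supremum separately for each label, and apply contraction conditionally on the sample:

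$$\mathbb EZ\le2\sum_{j=1}^K\mathbb E\sup_{g\in\mathcal G_j}\frac1n\sum_{i=1}^n\sigma_i\,\phi_{j,\bar y_i}(g(\boldsymbol x_i))\le2\rho\sum_{j=1}^K\mathfrak R_n(\mathcal G_j).\qquad\square$$

## C The Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Since $2\Delta\le M$, it suffices by Theorem 2 to show $\rho\le2\sqrt2\,C$.

For $K\ge4$, both coefficients in $C$ are at least $1$, because $a>1/2$ and $(K-3)2^{K-2}\ge K-1$. Hence $\rho\le\beta^++\beta^-\le C$.

For $K=3$, we have $C=(4\beta^++\beta^-)/3\ge a\beta^++(1-a)\beta^-$. The condition $\beta^-\le60\beta^+$ gives $\beta^-\le\frac{45}{16}C\le2\sqrt2\,C$. □

*Proof of Theorem 3.* Since $c<2$ and $-\log(1-\varepsilon^2)/\varepsilon^2\to1$ as $\varepsilon\to0$, we can fix $\varepsilon\in(0,1)$ with

$$\frac c2\sqrt{-\log(1-\varepsilon^2)}<\varepsilon.\tag{7}$$

Let $\mathcal X=\{0,1\}$ with $\Pr(x=1)=(1+\varepsilon)/2$. Let $\bar y=1$ always, and let $Y$ be a uniform nonempty subset of $\{2,3\}$, independent of $x$. Both assumptions hold. Take $\mathcal F=\{\boldsymbol u,\boldsymbol v\}$, where

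$$\boldsymbol u(x)=(x,\,1-x,\,1-x),\qquad\boldsymbol v(x)=(1-x,\,x,\,x).$$

For MAE and $K=3$, Eq. (3) reads $\bar{\mathcal L}=f_{\bar y}+\sum_{j\ne\bar y}(2-f_j)/3$, which always lies in $[2/3,7/3]$. In particular,

$$\bar{\mathcal L}(\boldsymbol u(x),1)=\frac{2+5x}3,\qquad\bar{\mathcal L}(\boldsymbol v(x),1)=\frac{7-5x}3.$$

Thus $M=7/3$ and $\Delta=5/3$, and the two losses differ by $\Delta(2x-1)$. Theorem 1 gives $R(\boldsymbol u)-R(\boldsymbol v)=\varepsilon\Delta$, so $\boldsymbol f^*=\boldsymbol v$.

Let $n=2m+1$. If exactly $m$ of the $x_i$ equal $1$, then $\boldsymbol u$ is the unique empirical minimizer and the excess risk is $\varepsilon\Delta$. Since $\binom nm$ is the largest of $n+1$ binomial coefficients summing to $2^n$, this event has probability

$$\binom nm2^{-n}(1-\varepsilon)(1-\varepsilon^2)^m\ \ge\ \frac{(1-\varepsilon)(1-\varepsilon^2)^m}{n+1}=:2\delta_n.$$

Each $\mathcal G_j$ consists of the functions $x$ and $1-x$. Using $\max\{s,t\}=\frac{s+t}2+\frac{|s-t|}2$, we get

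$$\mathfrak R_n(\mathcal G_j)=\frac1{2n}\,\mathbb E\Big|\sum_i\sigma_i(2x_i-1)\Big|\le\frac1{2\sqrt n}.$$

With $\delta=\delta_n$, the right side of Eq. (6) therefore tends to $\frac{c\Delta}2\sqrt{-\log(1-\varepsilon^2)}$ as $m\to\infty$. By Eq. (7), this limit is less than $\varepsilon\Delta$. For all large $m$, Eq. (6) thus holds with probability at least $2\delta_n>\delta_n$. □
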